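\documentclass[a4paper,11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\done}{\hfill $\Box$}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\LARGE Riemannian models of geometric--optical illusions:\\ The limits of accuracy
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small{\bf Abstract} ---
In the model of Ehm and Wackermann, a straight line seen against an array of curves (the ``context'') is perceived as the minimizer of a functional with a small parameter $\alpha$. These minimizers agree with the geodesics of a certain Riemannian metric up to $O(\alpha^2)$. We determine how far this can be improved by choosing another metric. The context is any smooth, non-parallel one. The competing metrics obey fixed upper and lower bounds, but may oscillate arbitrarily fast. We prove that for small $\alpha$ the maximal error $\delta$ in position and the root mean square error $\eps$ in initial direction satisfy $\eps\ge c\alpha^2$ and $\delta+\eps^2\ge c\alpha^2$. Both inequalities are sharp in order: the original metric attains them, and oscillating metrics make $\delta$ arbitrarily small with $\eps=O(\alpha)$. The fixed bounds on the metrics cannot be dropped. If the squared cosine in the functional is replaced by a smooth $\pi$-periodic law with higher harmonics, the same results hold with $\alpha$ in place of $\alpha^2$, and $\sqrt\alpha$ in place of $\alpha$. The method also gives an interior stability estimate for Beltrami's theorem in the plane that requires no derivative bounds.
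\end{quote}

\section{Introduction}\label{intro}

A straight line drawn across a fan of rays looks bent. Illusions of this kind, named after Hering, invite a geometric description: the surrounding pattern (the {\em context}) changes the metric of the visual field, and the line (the {\em target}) is seen as a shortest path of the new metric. Ehm and Wackermann \cite{EW12} made this idea precise, and later extended it to circular targets \cite{EW16}. They start from a variational principle in which a curve pays for its length and, with a small weight $\alpha$, for the squared cosine of its angle with the context. They then exhibit a Riemannian metric whose geodesics give the same prediction up to $O(\alpha^2)$.

Does the remainder reflect their choice of metric, or a real difference between the principle and Riemannian geometry? Two known facts point in opposite directions. Geodesic equations are cubic in the slope \cite{BDE09}, whereas the Euler--Lagrange equation of the principle is not, unless the context is parallel. So no metric is exact. On the other hand, rapidly oscillating Riemannian metrics approximate every symmetric Finsler metric \cite{BBF02}, including the one defined by the principle. Without control of the derivatives of the metric, the classical obstruction therefore gives no lower bound at all for the error in position.

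In the present paper we find the optimal orders of accuracy, for every smooth non-parallel context, among all metrics that distort lengths by at most a fixed factor. The answer involves the direction of the predicted curves as well as their position. In direction, the order $\alpha^2$ cannot be improved. In position it can, but only at a price: as soon as the position error is $o(\alpha^2)$, the root mean square direction error is at least of order $\alpha$, which is the order of the illusion itself. That price also suffices to make the position error as small as one likes.

We state the problem in Section~\ref{AP} and the results in Section~\ref{ana}. Section~\ref{exs} gives examples, and Section~\ref{disc} treats limitations and earlier work. Complete proofs are collected in the Appendix.

\section{Approximation problem for Hering type illusions}\label{AP}

Let $\Omega\subset\real^2$ be the closed unit disc, in which the endpoints of the targets will lie. We write $e=e(\theta)=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$; ``smooth'' means $C^\infty$. The context is a smooth unit vector field $v(x)=e(\phi(x))$ on $\real^2$, and {\em we assume that $v$ is not constant on $\Omega$}. The interaction of target and context is described by a {\em profile}, that is, a smooth, nonconstant, $\pi$-periodic function $P$ with values in $[0,1]$. The cost of a Lipschitz curve $\gamma$ with arc length $s$ and tangent angle $\theta$ is
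\begin{equation}\label{J}
J(\gamma)=\int_\gamma f(x,\theta)\,ds,\qquad f(x,\theta)=1+\alpha P(\theta-\phi(x)).
\end{equation}
The functional of \cite{EW12} is the case $P=\cos^2$. For small $\alpha$, any two points $x\ne p$ of $\Omega$ are joined by exactly one minimizer of $J$ (Appendix A1). We call it the {\em percept} from $x$ to $p$, and denote its tangent angle at $x$ by $\vartheta(x,p)$.

A function of $\theta$ will be called {\em quadratic} if it contains only the frequencies $0,\pm2$, and {\em cubic} if it contains only $\pm1,\pm3$. These are the restrictions of quadratic and cubic forms to the unit circle. Define an error scale $\mu$ and a reference metric $G$ by
\begin{equation}\label{G}
\begin{array}{lll}
\mu=\alpha^2, & G(e,e)=1+2\alpha P(\theta-\phi) & \mbox{if $P$ is quadratic,}\\[2pt]
\mu=\alpha, & G=I & \mbox{otherwise.}
\end{array}
\end{equation}
For $P=\cos^2$ we have $\mu=\alpha^2$, and $G=I+2\alpha\,v\otimes v$ is the metric of \cite{EW12}.

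Fix $\Lambda\ge2$, and let $\cG_\Lambda$ be the set of all smooth Riemannian metrics $g$ on $\real^2$ with
$$
\Lambda^{-1}I\le g\le\Lambda I .
$$
We impose no bound on derivatives or curvature, and shortest paths need not be unique. For almost every pair $(x,p)$ there is nevertheless only one shortest $g$-path from $x$ to $p$; let $\beta(x,p)$ be its tangent angle at $x$. We measure the accuracy of $g$ by two numbers.
\begin{enumerate}
\item[(a)] The {\em position error} $\delta(g)$ is the supremum, over $x,p\in\Omega$, of the Euclidean distance from a point on a shortest $g$-path between $x$ and $p$ to the percept between $x$ and $p$.
\item[(b)] The {\em direction error} $\eps(g)$ is given by
$$
\eps(g)^2=\frac1{\pi^2}\int_\Omega\int_\Omega|\beta(x,p)-\vartheta(x,p)|^2\,dx\,dp,
$$
where differences of angles are measured on the circle.
\end{enumerate}

\noindent
{\bf Approximation problem:} {\em How small can $\delta(g)$ and $\eps(g)$ be made simultaneously as $\alpha\to0$, if $g\in\cG_\Lambda$ may depend on $\alpha$ and on the context in any way?}

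\medskip
Positive constants $c$, $C$, $\alpha_0$, and those implied by $O(\cdot)$, depend only on $v$, $P$ and $\Lambda$ unless stated otherwise.

\section{Analysis of the approximation problem}\label{ana}

\subsection{The local obstruction}

The Euler--Lagrange equation of (\ref{J}) says that an extremal through $x$ with tangent angle $\theta$ has Euclidean curvature
\begin{equation}\label{k}
k(x,\theta)=\frac{\alpha\,\nu}{1+\alpha(P+P'')},\qquad
\nu=P''\;e\cdot\nabla\phi-P'\;n\cdot\nabla\phi .
\end{equation}
Here $P,P',P''$ are evaluated at $\theta-\phi(x)$. For a Riemannian metric the corresponding function of $\theta$ is cubic. The function $k$ has a non-cubic part of order $\mu$ wherever $\nabla\phi\ne0$.

To use this, we represent a metric $g$ by the two functions
\begin{equation}\label{S}
S(x,\theta)=(\det g)^{-2/3}g(e,e),\qquad m=S^{-3/2},
\end{equation}
and introduce the linear operators
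$$
Tu=e\cdot\nabla u+\pd_\theta(ku),\qquad
\cL S=e\cdot\nabla S+kS_\theta-\tfrac23k_\theta S .
$$
The symbol $\nabla$ acts on $x$. By the chain rule,
\begin{equation}\label{chain}
T(S^{-3/2})=-\tfrac32\,S^{-5/2}\,\cL S .
\end{equation}
If the percepts are geodesics of $g$, then $Tm=0$, and hence $\cL S=0$. This is a form of R.~Liouville's linearization of the metrizability problem \cite[Lemma~2.1]{BDE09}. But the frequencies $\ge5$ of $\cL S$ contain no $x$-derivatives of $S$, and they are of order $\mu$.

For an approximate metric, $Tm$ is small only after averaging in $x$. Averaging does not commute with the nonlinear map $m\mapsto S$, and this is what allows oscillating metrics to evade the obstruction.

\subsection{Lower bounds}

Our main result says how much they can gain.

\begin{prop}\label{p:lower}
Let $v$ be a smooth context that is not constant on $\Omega$, let $P$ be a profile, and let $\Lambda\ge2$. There are $c,\alpha_0>0$ such that for $0<\alpha\le\alpha_0$ and every $g\in\cG_\Lambda$,
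\begin{equation}\label{main}
\eps(g)\ge c\mu\qquad\mbox{and}\qquad\delta(g)+\eps(g)^2\ge c\mu .
\end{equation}
\end{prop}

The proof has three steps. First, $Tm$ is of order $\eps$ in one weak norm. Because shortest paths from a common point do not cross, it is also of order $\delta+\eps^2$ in a weaker norm. Second, a rigidity estimate shows that the rapid oscillations of $g$ have mean square amplitude $O(\eps^2)$. Third, we linearize (\ref{chain}) at a smoothed metric, so that the oscillations enter only through their square.

\subsection{Metrics that attain the bounds}

\begin{prop}\label{p:upper}
There are $C,\alpha_0>0$, depending only on $v$ and $P$, such that for $0<\alpha\le\alpha_0$:
\begin{enumerate}
\item[(i)] $\delta(G)+\eps(G)\le C\mu$.
\item[(ii)] For every $\eta>0$ there is $g\in\cG_2$ with $G\le g\le G+C\mu I$ such that
$$
\delta(g)\le\eta\qquad\mbox{and}\qquad\eps(g)\le C\sqrt\mu .
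$$
\end{enumerate}
\end{prop}

For $P=\cos^2$, part (i) is essentially Proposition~4 of \cite{EW12}, stated uniformly in the target. Propositions \ref{p:lower} and \ref{p:upper} together solve the approximation problem. Given exponents $a,b>0$, {\em there are metrics $g_\alpha\in\cG_\Lambda$ with $\delta=O(\mu^a)$ and $\eps=O(\mu^b)$ if and only if}
$$
\max(a,b)\le1\qquad\mbox{\em or}\qquad b\le\tfrac12 .
$$
There is thus no gradual exchange between the two errors. Allowing a direction error of any order strictly between $\mu$ and $\sqrt\mu$ does not improve the order of the position error.

\begin{rem}\label{steep}
{\em Any gain in position requires a steep metric. Under the assumptions of Proposition~\ref{p:lower},
$$
\delta(g)\ge\frac{c\mu}{1+\sup|\nabla g|}\,.
$$}
\end{rem}

The constant in (\ref{main}) cannot be chosen independently of $\Lambda$.

\begin{prop}\label{p:fence}
For every sufficiently small $\alpha>0$ and every $\eta>0$ there is a conformally Euclidean metric $g$, belonging to $\cG_\Lambda$ for some $\Lambda$ that depends on $\alpha$ and $\eta$, such that $\delta(g)+\eps(g)\le\eta$.
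\end{prop}

\subsection{Almost straight geodesics}

For $\alpha=0$ the percepts are straight segments. Beltrami's theorem says that a metric with straight geodesics has constant curvature (see \cite{Eas17}). Our method gives a stable version with linear dependence on the error.

\begin{prop}\label{p:beltrami}
Let $\alpha=0$, and let $D$ be the disc of radius $1/10$ about the origin. For every $g\in\cG_\Lambda$ there is a metric $g_0$ on $D$ with straight geodesics, hence of constant curvature, such that
$$
\|g-g_0\|_{L^2(D)}\le C(\Lambda)\,\eps(g).
$$
\end{prop}

\section{Examples}\label{exs}

For $P=\cos^2$, formula (\ref{nuj}) below shows that the component of $k$ with frequency~5 has amplitude
$$
\tfrac38\,\alpha^2\,|\nabla\phi|+O(\alpha^3).
$$
This is the term that no Riemannian geodesic equation contains.

\medskip\noindent
{\bf Example 1} (rays and concentric circles): Let the center $o$ lie outside a large disc containing all percepts, and extend $v$ smoothly near $o$. For both patterns $|\nabla\phi|=1/|x-o|$ on $\Omega$. The metric $G$ is flat there, being that of a cone. By (\ref{main}), curved metrics in $\cG_\Lambda$ cannot improve on the order of its direction error.

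\medskip\noindent
{\bf Example 2} (vertical shifts of a graph): For the curves $x_2=q(x_1)+\mbox{const}$ we have $|\nabla\phi|=|q''|/(1+q'^2)$. Proposition~\ref{p:lower} applies unless $q$ is affine on $[-1,1]$. For a context of parallel lines $k=0$ and the Euclidean metric is exact, so this exception is necessary.

\medskip\noindent
{\bf Example 3} (sharper angular tuning): To concentrate the interaction on small crossing angles one might take $P=\cos^{2l}$ with an integer $l\ge2$. Then $\mu=\alpha$, and every $g\in\cG_\Lambda$ has $\eps(g)\ge c\alpha$. In order of magnitude this is no better than the Euclidean metric, which predicts no illusion at all.

\section{Discussion}\label{disc}

The results compare two mathematical descriptions of an illusion, and make no claim about which of them fits observers better. They have the following further limitations.

1.~They are asymptotic in $\alpha$, and the constants have not been optimized. In particular, we have not determined how $c$ depends on $\Lambda$.

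2.~The direction error is a mean over targets. The lower bounds hold a fortiori for the maximal angle, but Propositions \ref{p:upper}(ii) and \ref{p:fence} are proved only for the mean.

3.~The argument is planar. Both the non-crossing of shortest paths and the Fourier expansion in $\theta$ use dimension two.

The closest earlier work falls into two groups. The first concerns {\em exact} equivalence. The cubic condition is classical, and Bryant, Dunajski and Eastwood \cite{BDE09} give the further conditions for a cubic equation to come from a metric. For $P=\cos^2$, the integrand of (\ref{J}) belongs to a class of Finsler metrics for which the cubic condition is characterized in Yang \cite[Corollary~4.2]{Yan13}. Verpoort \cite{Ver09} treats an infinitesimal form of Beltrami's theorem for smooth deformations. These results do not give estimates that are uniform over oscillating metrics.

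The second group concerns {\em approximation}. Braides, Buttazzo and Fragal\`a \cite{BBF02} proved that Riemannian metrics are dense among symmetric Finsler metrics in the sense of $\Gamma$-convergence; see also Davini \cite{Dav05}. That $\delta$ alone can be made small is a consequence of this phenomenon, and the network of cheap curves used for Proposition~\ref{p:upper}(ii) is a standard device of that theory. The new point there is the direction bound that matches (\ref{main}). Proposition~\ref{p:fence} rests on Crofton's idea of measuring length by counting crossings with lines.

The proof of the lower bounds also borrows ideas. Passing from one angular frequency to the next in a transport equation goes back to Guillemin and Kazhdan \cite{GK80}. Justifying a chain rule by smoothing, with a quadratic remainder, is in the spirit of \cite{DL89,CET94}. Proposition~\ref{p:beltrami} has the form of the rigidity estimate for rotations in \cite{FJM02}. To our knowledge, that proposition and the inequalities (\ref{main}) are new.

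For the modeling of illusions by metrics of bounded distortion, two conclusions follow.

1.~The metric of Ehm and Wackermann has the optimal order of accuracy, in position and in direction, among all metrics that get the directions right to first order.

2.~Such metrics exist only for quadratic profiles, that is, for the squared cosine up to a shift of the angle and an affine change of scale. The Riemannian interpretation is a property of this particular interaction law.

\begin{thebibliography}{99}\small

\bibitem{BCS00} Bao, D., Chern, S.-S., \& Shen, Z. (2000). {\it An introduction to Riemann--Finsler geometry}. New York: Springer.

\bibitem{BBF02} Braides, A., Buttazzo, G., \& Fragal\`a, I. (2002). Riemannian approximation of Finsler metrics. {\it Asymptotic Analysis}, {\it 31}, 177--187.

\bibitem{BDE09} Bryant, R., Dunajski, M., \& Eastwood, M. (2009). Metrisability of two-dimensional projective structures. {\it Journal of Differential Geometry}, {\it 83}, 465--499.

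\bibitem{CET94} Constantin, P., E, W., \& Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. {\it Communications in Mathematical Physics}, {\it 165}, 207--209.

\bibitem{Dav05} Davini, A. (2005). Smooth approximation of weak Finsler metrics. {\it Differential and Integral Equations}, {\it 18}, 509--530.

\bibitem{DL89} DiPerna, R. J., \& Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. {\it Inventiones Mathematicae}, {\it 98}, 511--547.

\bibitem{Eas17} Eastwood, M. (2017). Beltrami's theorem via parabolic geometry. arXiv:1711.05980.

\bibitem{EW12} Ehm, W., \& Wackermann, J. (2012). Modeling geometric--optical illusions: A variational approach. arXiv:1211.6615.

\bibitem{EW16} Ehm, W., \& Wackermann, J. (2016). Geometric--optical illusions and Riemannian geometry. arXiv:1610.02227.

\bibitem{FJM02} Friesecke, G., James, R. D., \& M\"uller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. {\it Communications on Pure and Applied Mathematics}, {\it 55}, 1461--1506.

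\bibitem{GK80} Guillemin, V., \& Kazhdan, D. (1980). Some inverse spectral results for negatively curved 2-manifolds. {\it Topology}, {\it 19}, 301--312.

\bibitem{Ver09} Verpoort, S. (2009). Some modifications of the theorem of Beltrami. arXiv:0912.4064.

\bibitem{Yan13} Yang, G. (2013). On a class of two-dimensional Douglas and projectively flat Finsler metrics. arXiv:1302.3150.

\end{thebibliography}

\newpage
\section*{Appendix}

Throughout, $\alpha$ is sufficiently small. We write
$$
[u]_j=\frac1{2\pi}\int_0^{2\pi}u\,e^{-ij\theta}\,d\theta,\qquad \pd=\tfrac12(\pd_1-i\pd_2),
$$
so that $e\cdot\nabla=e^{i\theta}\pd+e^{-i\theta}\bar\pd$. The norm $|S|$ of a quadratic function is its maximum modulus. Let $\cS_M$ be the compact convex set of quadratic functions with values in $[1/M,M]$. Fix $M=M(\Lambda)$ so that the field $S$ in (\ref{S}) takes values in $\cS_M$ for every $g\in\cG_\Lambda$.

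Choose an interior point $x_0$ of $\Omega$ with $\nabla\phi(x_0)\ne0$. Let $D_l$ be the open disc of radius $lR$ about $x_0$, where $R>0$ is fixed so that $D_{10}\subset\Omega$.

\subsection*{A1. Extremals and the local obstruction}

For an integrand $h(x,\theta)$ the Euler--Lagrange equation, in arc length, is
\begin{equation}\label{EL}
e\cdot\nabla h_\theta-n\cdot\nabla h+(h+h_{\theta\theta})\,\dot\theta=0 .
\end{equation}
With $h=f$ this gives (\ref{k}). Since $1\le f\le1+\alpha$ and $f+f_{\theta\theta}>0$, the functional $J$ is the length of a complete smooth Finsler metric. By the Hopf--Rinow theorem minimizers exist, and they are smooth extremals \cite{BCS00}. Those with endpoints in $\Omega$ have Euclidean length at most~3.

Let $z(t;x,\theta)$ be the extremal with initial point $x$, initial angle $\theta$ and arc length $t$. By (\ref{k}) it equals $x+te(\theta)$ plus $\alpha t^2$ times a smooth function of $(\alpha,t,x,\theta)$. Consider the map that takes $(\theta,t)$, $0\le t\le4$, to the Euclidean polar coordinates of $z-x$. It differs from the identity by $O(\alpha)$, together with its derivatives of any fixed order in $(x,\theta,t)$. So it is injective, and the percept is unique. We write the inverse of $p=z(t;x,\theta)$ as $\theta=\vartheta(x,p)$, $t=\ell(x,p)$. Then
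\begin{equation}\label{polar}
e(\vartheta)\cdot\nabla_x\vartheta=k(x,\vartheta),\qquad
e(\vartheta)\cdot\nabla_x\ell=-1,\qquad
|\nabla_x\vartheta|\le\frac{C}{|x-p|}\,.
\end{equation}
The two equations hold because the integral curves of $x\mapsto e(\vartheta(x,p))$ are the extremals leading to $p$.

\begin{lem}\label{l:obs}
There are $a\in C_c^\infty(D_1)$ and an integer $j_0$, independent of $\alpha$, such that every smooth field $S$ with values in $\cS_M$ satisfies
$$
\max_{5\le j\le j_0}\Big|\int a\,[\cL S]_j\,dx\Big|\ge c\mu .
$$
Moreover, for every smooth quadratic field $S$, the non-cubic part of $\cL S$ is $O(\mu|S|)$ pointwise on $\Omega$.
\end{lem}

\noindent{\em Proof.}
All frequencies of $k$ are odd. From (\ref{k}) we get, for even $j$,
\begin{equation}\label{nuj}
[\nu]_{j+1}=-j(j-1)\,[P]_j\,e^{-ij\phi}\,\pd\phi-(j+2)(j+3)\,[P]_{j+2}\,e^{-i(j+2)\phi}\,\bar\pd\phi .
\end{equation}
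We claim that, in $C^1$,
\begin{equation}\label{split}
k=(\mbox{cubic})+\mu k^\circ+O(\alpha\mu),
\end{equation}
where $k^\circ$ does not depend on $\alpha$ and $k^\circ(x_0,\cdot)$ is not cubic.

If $P$ is quadratic, then $\nu$ is cubic and $[\nu]_3\ne0$ at $x_0$. We take $k^\circ=-\nu(P+P'')$, for which $[k^\circ]_5=3[P]_2\,e^{-2i\phi}[\nu]_3\ne0$ at $x_0$. If $P$ is not quadratic, we take $k^\circ=\nu$. Were $\nu(x_0,\cdot)$ cubic, (\ref{nuj}) would make $j(j^2-1)\,|[P]_j|$ constant over even $j\ge4$. As $P$ is smooth, the constant would be zero, and $P$ would be quadratic. This proves the claim.

Put $A[\kappa]S=\kappa S_\theta-\frac23\kappa_\theta S$. If $\kappa$ is cubic and $S$ is quadratic, then $A[\kappa]S$ is cubic, because the frequency 5 carries the factor $2-\frac23\cdot3=0$. Since $e\cdot\nabla S$ is also cubic, (\ref{split}) gives
\begin{equation}\label{LS}
\cL S=(\mbox{cubic})+\mu A[k^\circ]S+O(\alpha\mu|S|).
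\end{equation}
The second assertion follows.

Now fix $S\in\cS_M$. We have $A[\kappa]S=-\frac23S^{5/2}\pd_\theta(\kappa S^{-3/2})$, so $\kappa\mapsto A[\kappa]S$ is injective on functions with $\kappa(\theta+\pi)=-\kappa(\theta)$. It therefore maps the four-dimensional space of cubic functions onto itself. By injectivity again, $A[k^\circ(x_0,\cdot)]S$ is not cubic. Compactness of $\cS_M$ gives $j_0$ and $c_1>0$ with
$$
\max_{5\le j\le j_0}\big|[A[k^\circ(x_0,\cdot)]S]_j\big|\ge c_1\qquad(S\in\cS_M).
$$
Take $a\ge0$ with integral 1. For a field $S$ with values in $\cS_M$, the average $\int aS\,dx$ lies in $\cS_M$. If the support of $a$ is close enough to $x_0$, it follows that $\max_j|\int a\,[A[k^\circ]S]_j\,dx|\ge c_1/2$. Now apply (\ref{LS}). \done

\subsection*{A2. Two estimates for the transport equation}

Fix $g\in\cG_\Lambda$, with distance function $d_g$ and errors $\delta,\eps$. Let $h=\sqrt{g(e,e)}$ and $\xi(x,\theta)=ge/h$. Direct calculation gives
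$$
\xi=he+h_\theta n,\qquad\xi_\theta=(h+h_{\theta\theta})\,n,\qquad h+h_{\theta\theta}=\frac{\det g}{h^3}=m .
$$
Wherever the Lipschitz function $d_g(\cdot,p)$ is differentiable, the shortest path to $p$ is unique and
\begin{equation}\label{grad}
\nabla_xd_g(x,p)=-\xi(x,\beta(x,p)).
\end{equation}
Set $Z=\xi(x,\vartheta)-\xi(x,\beta)=Z_1\,e(\vartheta)+Z_2\,n(\vartheta)$. Then $Z_1=h(x,\vartheta)(1-\cos\psi)$, where $\psi$ is the $g$-angle between $e(\beta)$ and $e(\vartheta)$. Hence
\begin{equation}\label{Z}
c\,|\beta-\vartheta|^2\le Z_1\le C\,|\beta-\vartheta|^2,\qquad|Z_2|\le C\,|\beta-\vartheta| .
\end{equation}
For $x\in D_6$ and $2R\le t\le3R$ we regard $\beta$ and $Z$ as functions of $(x,\theta,t)$, by putting $p=z(t;x,\theta)$. The next lemma says that $\beta$ changes little, on average, when $p$ slides along a percept.

\begin{lem}\label{l:cross}
For almost all $x\in D_6$ and $t,t'\in[2R,3R]$,
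$$
\int_0^{2\pi}|\beta(x,\theta,t)-\beta(x,\theta,t')|\,d\theta\le C\delta .
$$
\end{lem}

\noindent{\em Proof.}
We may assume that $\delta$ is small. Let $K$ be the closed Jordan disc $\{y:\ell(x,y)\le R\}$ about $x$. The shortest $g$-path from $x$ to $z(t;x,\theta)$ first meets $\pd K$ at an {\em exit point} $y$. This point is within $\delta$ of the percept, on which $\vartheta(x,\cdot)=\theta$. So $|\vartheta(x,y)-\theta|\le C_1\delta$. The same holds with $t'$ in place of $t$.

Suppose that two such paths meet at a point other than $x$, at or before their exit points. Both continue beyond that point. Exchanging their initial parts gives shortest paths again, and these must be smooth. So the two paths lie on one geodesic and have the same exit point. Paths with distinct exit points are therefore disjoint up to those points, apart from $x$, and have distinct initial directions. By the Jordan curve theorem their initial directions have the same cyclic order as their exit points.

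Take a small $\delta'>\delta$ and an integer $N\ge3$ such that $\lambda=\pi/N$ lies in $[2C_1\delta',4C_1\delta']$. Let $I(\theta)$ be the positively oriented arc from $\beta(x,\theta-\lambda,t)$ to $\beta(x,\theta+\lambda,t)$. By the order property, for almost every $\theta$ this arc contains both $\beta(x,\theta,t)$ and $\beta(x,\theta,t')$, and the $N$ arcs $I(\theta+2l\lambda)$, $1\le l\le N$, tile the circle. Thus the integral is at most $\int_0^{2\pi}|I(\theta)|\,d\theta=4\pi\lambda$. Let $\delta'\downarrow\delta$. \done

\medskip
Below, $\langle\cdot,\cdot\rangle$ denotes the integral of a product with respect to $dx\,d\theta$.

\begin{lem}\label{l:weak}
For smooth $\Psi(x,\theta)$ with compact support in $x\in D_6$,
\begin{align}
|\langle Tm,\Psi\rangle|&\le C\eps\,\|\Psi_\theta\|_{H^1},\label{W1}\\
|\langle Tm,\Psi\rangle|&\le C(\delta+\eps^2)\,\|\Psi\|_{C^3}.\label{W2}
\end{align}
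\end{lem}

\noindent{\em Proof.}
Let $E=e\cdot\nabla h_\theta-n\cdot\nabla h+km$. Then $E_\theta=Tm$, so $\langle Tm,\Psi\rangle=\langle E,u\rangle$ with $u=-\Psi_\theta$. For fixed $p$, (\ref{polar}) gives $\curl_x\xi(x,\vartheta(x,p))=E(x,\vartheta)$. By (\ref{grad}), also $\curl_xZ=E(x,\vartheta)$ in the sense of distributions. For a test function $W(x,p)$ this means
$$
\iint EW\,dx\,dp=\iint\big(Z_1\,n\cdot\nabla_xW-Z_2\,e\cdot\nabla_xW\big)\,dx\,dp ,
$$
where $\nabla_x$ is taken at fixed $p$.

Write $dp=\cJ\,d\theta\,dt$ and $W=\Phi/\cJ$, where $\Phi(x,\theta,t)$ is supported in $x\in D_6$, $2R<t<3R$. Put $b=-\dv_xe(\vartheta)$. We have $\cJ=t+O(\alpha)$ and $b=1/t+O(\alpha)$, with derivatives. By (\ref{polar}), the vector field $e(\vartheta)\cdot\nabla_x$ reads $e\cdot\nabla+k\pd_\theta-\pd_t$ in the coordinates $(x,\theta,t)$. The transformation rule for divergences gives $\cJ\dv_x(We)=T\Phi-\Phi_t$. Hence
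\begin{equation}\label{id}
\iiint E\Phi=\iiint\big(Z_1\,\cJ\,n\cdot\nabla_x(\Phi/\cJ)-Z_2H\big),\qquad H=T\Phi-\Phi_t+b\Phi ,
\end{equation}
with integration over $dx\,d\theta\,dt$. The factors of $Z_1$ and $Z_2$ are first-order expressions in $\Phi$ with bounded coefficients. Taking $\Phi=u\,w(t)$ with $\int w=1$, we obtain (\ref{W1}) from (\ref{Z}) and the Cauchy--Schwarz inequality.

For (\ref{W2}), choose functions $w_0,w_1$ of $(x,\theta,t)$ such that
$$
\int w_0\,dt=1,\quad\int bw_0\,dt=0,\qquad\int w_1\,dt=0,\quad\int bw_1\,dt=-1 .
$$
We take linear combinations of two fixed nonnegative bump functions of $t$, supported in disjoint subintervals of $(2R,3R)$. Since $b=1/t+O(\alpha)$, the linear systems for the coefficients are uniformly invertible, and $w_0,w_1$ are bounded in $C^1$.

Let $\Phi=u\,w_0+(Tu)\,w_1$. Then $\|\Phi\|_{C^1}\le C\|\Psi\|_{C^3}$, and
$$
\int\Phi\,dt=u,\qquad\int H\,dt=Tu-Tu=0 .
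$$
The term with $Z_1$ in (\ref{id}) is at most $C\eps^2\|\Phi\|_{C^1}$ in modulus, by (\ref{Z}). In the other term we may subtract from $Z_2$ its average over $t$. Since $Z_2$ depends on $t$ only through $\beta$, in a Lipschitz way, Lemma~\ref{l:cross} bounds that term by $C\delta\|\Phi\|_{C^1}$. \done

\subsection*{A3. Rigidity and smoothing}

\begin{lem}\label{l:rig}
Let $B'$ and $B$ be open discs with $\overline{B'}\subset B$. There are $N$ and $C$, depending only on $M,B,B'$, with the following property. If $S,S'$ are fields on $B$ with values in $\cS_{2M}$, and $u=S^{-3/2}-S'^{-3/2}$, then
$$
\|S-S'\|_{L^2(B')}\le C\sum_{j=0}^N\Big(\|[e\cdot\nabla u]_j\|_{H^{-1}(B)}+\|[u]_j\|_{H^{-1}(B)}\Big).
$$
\end{lem}

\noindent{\em Proof.}
At each point, $-\int u\,(S-S')\,d\theta\ge c\int(S-S')^2\,d\theta$. Since $S-S'$ is quadratic, this gives the first of the inequalities
\begin{equation}\label{pt}
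|S-S'|\le C_1\big(|[u]_0|+|[u]_2|\big),\qquad|[u]_N|\le\frac{C_2}{N}\,|S-S'| .
\end{equation}
The second follows from $|u_\theta|\le C_2|S-S'|$. Both constants depend only on $M$.

Let $\chi\in C_c^\infty(B)$ equal 1 on $B'$, and put $U=\chi u$. Then
$$
[e\cdot\nabla U]_{j+1}=\pd[U]_j+\bar\pd[U]_{j+2}.
$$
The Fourier symbols of $\pd$ and $\bar\pd$ have the same modulus. We divide by it at spatial frequencies of modulus at least 1, and bound the remaining frequencies by the $H^{-1}$ norm. Plancherel's theorem gives
$$
\|[U]_j\|_{L^2}\le\|[U]_{j+2}\|_{L^2}+C\|[e\cdot\nabla U]_{j+1}\|_{H^{-1}}+C\|[U]_j\|_{H^{-1}} .
$$
The first coefficient on the right is exactly 1. Summing over $j$, we get for even $N\ge2$
$$
\|[U]_0\|_{L^2}+\|[U]_2\|_{L^2}\le2\|[U]_N\|_{L^2}+C_N\Sigma_N ,
$$
where $\Sigma_N$ is the sum in the statement. Here we used $e\cdot\nabla U=\chi\,e\cdot\nabla u+(e\cdot\nabla\chi)u$. By (\ref{pt}),
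$$
\|\chi(S-S')\|_{L^2}\le\frac{2C_1C_2}{N}\,\|\chi(S-S')\|_{L^2}+C_1C_N\Sigma_N .
$$
Choose $N\ge4C_1C_2$ and absorb the first term on the right. \done

\medskip
From now on $S$ is the field (\ref{S}) of the metric $g$.

\begin{lem}\label{l:smooth}
Let $\eta>0$ satisfy $\eps\le\eta\le R$.
\begin{enumerate}
\item[(i)] There is a smooth field $\bar S$ with values in $\cS_M$ such that $\|S-\bar S\|_{L^2(D_4)}\le C\eta$ and
\begin{equation}\label{bar}
\Big|\int a\,[\cL\bar S]_j\,dx\Big|\le C_j\,\eta\,\big(\|\nabla a\|_{L^2}+\|a\|_{L^\infty}\big)
\end{equation}
for every integer $j$ and every $a\in C_c^\infty(D_4)$.
\item[(ii)] There is a constant $r_0>0$ with the following property. Suppose that $0<r\le r_0$ and that
$$
\omega:=\alpha r+\mu+\eta r^{-2}\le r^2 .
$$
Then there is a smooth field $S_*$ on $D_2$, with values in $\cS_{2M}$, such that
$$
|\nabla^lS_*|\le Cr^{-l}\quad(l\le3),\qquad|\cL S_*|\le C\omega,\qquad\|S-S_*\|_{L^2(D_1)}\le C\omega .
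$$
\end{enumerate}
\end{lem}

\noindent{\em Proof of (i).}
By (\ref{W1}),
\begin{equation}\label{Hm}
\|[Tm]_j\|_{H^{-1}(D_6)}\le C_j\,\eps .
\end{equation}
Moreover $[e\cdot\nabla m]_j=[Tm]_j-ij[km]_j$, and the last term is bounded. A bounded function differs from its translate by $y$ by $O(|y|)$ in $H^{-1}$. So Lemma~\ref{l:rig}, applied on $D_5$ with $S'=S(\cdot+y)$, gives
$$
\|S-S(\cdot+y)\|_{L^2(D_4)}\le C(\eps+|y|)\qquad(|y|\le R).
$$
Let $\bar S$ be the convolution of $S$ with a nonnegative mollifier of radius $\eta$. It takes values in $\cS_M$, and the last estimate implies
$$
\|S-\bar S\|_{L^2(D_4)}\le C\eta,\qquad\|\nabla\bar S\|_{L^2(D_4)}\le C .
$$

Put $\bar m=\bar S^{-3/2}$. For $\Psi$ supported in $D_4$,
$$
\langle T\bar m,\Psi\rangle=\langle Tm,\Psi\rangle-\langle\bar m-m,\;e\cdot\nabla\Psi+k\Psi_\theta\rangle ,
$$
which is at most $C\eta(\|\Psi\|_{H^1}+\|\Psi_\theta\|_{H^1})$ in modulus. Take $\Psi=a\,\bar S^{5/2}e^{-ij\theta}$. Then (\ref{chain}) and the bound on $\nabla\bar S$ yield (\ref{bar}).

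\medskip\noindent{\em Proof of (ii).}
We first construct a smoothing kernel that reproduces the quadratic solutions of $e\cdot\nabla V=0$. Let
$$
V=V_{11}\cos^2\theta+2V_{12}\cos\theta\sin\theta+V_{22}\sin^2\theta
$$
be a smooth quadratic field. The cubic form $e\cdot\nabla V$ has the coefficients
$$
\pd_1V_{11},\quad\pd_2V_{11}+2\pd_1V_{12},\quad2\pd_2V_{12}+\pd_1V_{22},\quad\pd_2V_{22}.
$$
Modulo derivatives of these four expressions, $\pd_1^2V_{12}$ and $\pd_2^2V_{12}$ vanish. Hence so do all third derivatives of $V_{12}$, and then those of $V_{11}$ and $V_{22}$. Thus
\begin{equation}\label{third}
\nabla^3V\mbox{ is a fixed linear function of }\nabla^2(e\cdot\nabla V).
\end{equation}
In particular $\Delta^2V=\sum_j\Pi_j(\nabla)[e\cdot\nabla V]_j$, where $j=\pm1,\pm3$. Each $\Pi_j$ is a homogeneous polynomial of degree three whose coefficients are fixed complex quadratic functions of $\theta$.

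Choose a smooth radial $\rho$, compactly supported in the open unit disc, with $\int\rho=1$ and $\int|x|^2\rho=0$. Let $\Gamma=|x|^2\log|x|/(8\pi)$ be the fundamental solution of $\Delta^2$. The mean of a biharmonic function $u$ over a circle of radius $s$ equals $u+s^2\Delta u/4$ at the center. So $\Gamma-\rho*\Gamma$ vanishes outside the unit disc. Put
$$
K_j=\Pi_j(\nabla)(\Gamma-\rho*\Gamma),\qquad K_{j,r}(x)=r^{-1}K_j(x/r),\qquad\rho_r(x)=r^{-2}\rho(x/r).
$$
We define $S_*=\rho_r*\bar S$, for $r\le R$. Then $|\nabla^lS_*|\le Cr^{-l}$ and
\begin{equation}\label{rep}
\bar S-S_*=\sum_jK_{j,r}*[e\cdot\nabla\bar S]_j .
\end{equation}

Since $K_j=O(1/|x|)$, we have $\|K_{j,r}\|_{L^1}\le Cr$ and $\|K_{j,r}\|_{L^{3/2}}\le C$. The Fourier transform of $K_j$ is $\Pi_j(i\zeta)(1-\hat\rho(\zeta))/|\zeta|^4$, so that of $\nabla K_{j,r}$ is bounded uniformly in $r$. For $w\in C_c^\infty(D_3)$, the components $a$ of $K_{j,r}(-\,\cdot)*w$ are therefore supported in $D_4$ and satisfy
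$$
\|\nabla a\|_{L^2}+\|a\|_{L^\infty}\le C\|w\|_{L^3}.
$$
Insert $[e\cdot\nabla\bar S]_j=[\cL\bar S]_j+O(\alpha)$ into (\ref{rep}). By (\ref{bar}) and duality,
\begin{equation}\label{32}
\|\bar S-S_*\|_{L^{3/2}(D_3)}\le C(\eta+\alpha r)\le C\omega .
\end{equation}

Suppose that $S_*(x)\notin\cS_{2M}$ for some $x\in D_2$. Since $|\nabla S_*|\le C/r$, we would have $|S_*-\bar S|\ge1/(4M)$ on a disc of radius $cr$. The left side of (\ref{32}) would then be at least $cr^{4/3}$. This contradicts $\omega\le r^2$ if $r_0$ is small. So $S_*$ takes values in $\cS_{2M}$ on $D_2$.

Next, $k$ and $k_\theta$ have Lipschitz constants $O(\alpha)$, so $\cL S_*=\rho_r*\cL\bar S+O(\alpha r)$. By (\ref{bar}), with translates of $\rho_r$ as test functions, the cubic part of $\rho_r*\cL\bar S$ is $O(\eta r^{-2})$ on $D_2$. The non-cubic part of $\cL S_*$ is $O(\mu)$ by Lemma~\ref{l:obs}. Hence $|\cL S_*|\le C\omega$.

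Finally, apply Lemma~\ref{l:rig} on $D_2$ with $S'=S_*$, writing $e\cdot\nabla u=Tu-\pd_\theta(ku)$. By (\ref{Hm}), (\ref{chain}) and the bound on $\cL S_*$, each $[Tu]_j$ is $O(\omega)$ in $H^{-1}(D_2)$. The functions $[u]_j$ and $[ku]_j$ are $O(\omega)$ in $L^{3/2}(D_2)$ by (i) and (\ref{32}), and this space embeds in $H^{-1}(D_2)$. Thus $\|S-S_*\|_{L^2(D_1)}\le C\omega$. \done

\subsection*{A4. The lower bounds}

{\em Proof of Proposition \ref{p:lower}.}
We may assume $\eps^2\le\mu$, since otherwise both inequalities hold. Apply Lemma~\ref{l:obs} to $\bar S$. With (\ref{bar}) it gives $c\mu\le C\eta$ for every $\eta\in(\eps,R]$. This proves the first inequality.

For the second, let $r\le r_0$ be a constant to be chosen, and take $\eta=\eps$. Lemma~\ref{l:smooth}(ii) applies once $\alpha$ is small in terms of $r$. Put $V=S-S_*$. By Taylor's formula,
$$
m=S_*^{-3/2}-\tfrac32S_*^{-5/2}V+\Theta,\qquad|\Theta|\le C|V|^2 .
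$$
Apply $T$, using (\ref{chain}) at $S_*$ and its derivative in the direction $V$. We obtain
\begin{equation}\label{lin}
\tfrac32\,\cL S=-S_*^{5/2}\,Tm+\tfrac{15}4\,S_*^{-1}\,V\,\cL S_*+S_*^{5/2}\,T\Theta .
\end{equation}
Integrate (\ref{lin}) against $a\,e^{-ij\theta}$, with $a$ and $5\le j\le j_0$ as in Lemma~\ref{l:obs}. By (\ref{W2}), the first term on the right contributes $O((\delta+\eps^2)r^{-3})$. The second contributes $O(\omega^2)$. After one integration by parts, the third contributes $O(\omega^2/r)$. Lemma~\ref{l:obs} now gives
$$
c\mu\le C\Big((\delta+\eps^2)\,r^{-3}+\alpha^2r+\mu^2r^{-1}+\eps^2r^{-5}\Big),
$$
with $c$ and $C$ independent of $r$. Since $\alpha^2\le\mu$, we can fix $r$ so that $C\alpha^2r\le c\mu/4$. We then choose $\alpha_0$ so that $C\mu^2/r\le c\mu/4$. What remains is the second inequality of (\ref{main}). \done

\bigskip\noindent
{\em Proof of Remark \ref{steep}.}
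Percepts and $g$-geodesics have Euclidean curvature at most $\kappa=C(1+\sup|\nabla g|)$. Fix $x,p$, and put $\psi=|\beta-\vartheta|$ and $s=\min(\psi/(16\kappa),|x-p|)$. The point $y$ at arc length $s$ on the shortest $g$-path satisfies $s/2\le|y-x|\le s$. It lies in the cone at $x$ with axis $e(\beta)$ and half-angle $\psi/16$. The part of the percept within distance $2s$ of $x$ has arc length at most $4s$, so it lies in the cone with axis $e(\vartheta)$ and half-angle $\psi/4$. Hence $\delta\ge c\psi s$, and so
$$
\psi^2\le C\kappa\delta+C\delta/|x-p| .
$$
Integration gives $\eps^2\le C\kappa\delta$. Now use (\ref{main}). \done

\bigskip\noindent
{\em Proof of Proposition \ref{p:beltrami}.}
Appendices A2 and A3 do not use $\nabla\phi(x_0)\ne0$, and they remain valid for $\alpha=\mu=0$. Take $x_0=0$, $R=1/10$ and $r=r_0$. We may assume that $\eps$ is small, since otherwise $g_0=I$ will do. Let $\eta>\eps$ be small too.

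Now $\cL=e\cdot\nabla$. By (\ref{bar}), with derivatives of $\rho_r$ as test functions, $e\cdot\nabla S_*=O(\eta)$ in $C^2(D_2)$. By (\ref{third}), $S_*$ is then within $O(\eta)$, in $C^1(D_2)$, of its Taylor polynomial of degree two in $x$. Such polynomial fields form a finite-dimensional space. So $S_*$ is within $O(\eta)$ of one of them, $S_0$, that satisfies $e\cdot\nabla S_0=0$ exactly. Letting $\eta\downarrow\eps$ along a subsequence, we may assume that $S_0$ has values in $\cS_{4M}$ on $D_2$ and that $\|S-S_0\|_{L^2(D_1)}\le C\eps$.

The correspondence (\ref{S}) has a smooth inverse: if $S=\sigma(e,e)$, then $g=\sigma/(\det\sigma)^2$. The metric $g_0$ belonging to $S_0$ thus satisfies the required estimate. For this metric $E_\theta=Tm=0$ by (\ref{chain}). As $E$ changes sign under $\theta\mapsto\theta+\pi$, it vanishes. By (\ref{EL}) the geodesics of $g_0$ are straight. \done

\subsection*{A5. The constructions}

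Let $d(x,p)$ be the minimum of $J$ over curves from $x$ to $p$. We use two facts.

First, curves with endpoints in $\Omega$ whose cost exceeds $d$ by $o(1)$ are uniformly close to the corresponding percepts. This follows from the Arzel\`a--Ascoli theorem, the lower semicontinuity of $J$, and the uniqueness of the percept.

Second, for $p\in\Omega$ and any Lipschitz function $u$, the divergence theorem and (\ref{polar}) give
\begin{equation}\label{div}
\Big|\int_\Omega e(\vartheta(x,p))\cdot\nabla u\,dx\Big|\le C\sup_\Omega|u| .
\end{equation}

\medskip\noindent
{\em Proof of Proposition \ref{p:upper}.}
By (\ref{G}) we have $f^2=G(e,e)+\mu Q$, where $Q=P^2$ in the quadratic case and $Q=2P+\alpha P^2$ otherwise.

(i) The integrands $f$ and $\sqrt{G(e,e)}$ differ by $O(\mu)$ on compact sets, with derivatives. By (\ref{EL}), so do the curvature functions of their extremals. Extremals with the same initial data therefore differ by $O(\mu t^2)$ at arc length $t$. The argument of Appendix A1 applies to both integrands, and the two coordinate maps defined there differ by $O(\mu)$. So do their inverses, and hence the initial angles and the curves for given endpoints.

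(ii) Given $x$ and an angle $\theta_0$, consider the quadratic function
$$
q_{x,\theta_0}(\theta)=Q(x,\theta_0)+\tfrac12Q_\theta(x,\theta_0)\sin2(\theta-\theta_0)+C_1\sin^2(\theta-\theta_0).
$$
The difference between $Q(x,\cdot)$ and the first two terms is $\pi$-periodic, has a double zero at $\theta_0$, and has uniformly bounded second derivative. So for suitable constants $C_1,C_2$,
\begin{equation}\label{q}
0\le Q(x,\cdot)\le q_{x,\theta_0}\le C_2,\qquad q_{x,\theta_0}(\theta_0)=Q(x,\theta_0).
\end{equation}

Let $0<\lambda\le\mu$. Take a finite $\lambda$-net in $\Omega$ and join all pairs of its points by percepts. Two of these curves either lie on one extremal or meet transversally in finitely many points. After deleting pieces of total length at most $\lambda$, their union consists of finitely many disjoint compact smooth arcs. Extend the tangent angles of the arcs to a smooth function $\theta_0(x)$ on disjoint neighborhoods of them. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in these neighborhoods and equal to 1 on the arcs. Define
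$$
g(e,e)=G(e,e)+\mu\big(\chi\,q_{x,\theta_0(x)}+(1-\chi)\,C_2\big).
$$
By (\ref{q}), $G\le g\le G+C_2\mu I$ and $f\le h\le f+C\mu$, with $h=f$ in the tangent directions of the arcs. Consequently
$$
d\le d_g\le d+C\lambda\qquad\mbox{on }\Omega\times\Omega .
$$
Every shortest $g$-path has cost at most $d+C\lambda$. So $\delta(g)\le\eta$ if $\lambda$ is small enough.

It remains to bound the direction error. We have $e(\vartheta)\cdot\nabla_xd=-f(x,\vartheta)$. Together with (\ref{grad}) this gives
$$
Z_1=h(x,\vartheta)-f(x,\vartheta)+e(\vartheta)\cdot\nabla_x(d_g-d).
$$
Integrate over $x$ and $p$. By (\ref{Z}) and (\ref{div}), $\eps(g)^2\le C(\mu+\lambda)\le2C\mu$. \done

\bigskip\noindent
{\em Proof of Proposition \ref{p:fence}.}
The idea is to charge part of the cost at thin, expensive strips. On $\pi$-periodic functions, $\frac12|\sin\theta|$ is the Green function of $\pd_\theta^2+1$. Hence
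$$
f(x,\theta)=\frac12+\frac12\int_0^\pi\Big(f+f_{\theta\theta}-\frac12\Big)(x,\psi)\,|\sin(\theta-\psi)|\,d\psi ,
$$
and the weight in the integral is positive. Given $\tau>0$, replace the integral by a Riemann sum to obtain
$$
\tilde f=\tfrac12+\sum_la_l(x)\,|n_l\cdot e|,\qquad|\tilde f-f|\le\tau .
$$
The $a_l$ are smooth, positive and bounded, and the $n_l$ are pairwise non-parallel unit vectors. The distance $\tilde d$ defined by $\tilde f$ equals $d+O(\tau)$ on $\Omega\times\Omega$.

For $0<w<\lambda$, let $\sigma$ be a smooth nondecreasing function with $\sigma(0)=0$ that rises by $\lambda$ on each interval of length $w$ centered at a point of $\lambda\mathbb Z$, and is constant in between. Thus $|\sigma(t)-t|\le\lambda$. Put
$$
g=h^2I,\qquad h(x)=\tfrac12+\sum_la_l(x)\,\sigma'(n_l\cdot x).
$$
Then $h=\frac12$ outside a union $F$ of strips of width $w$. Away from the crossings of strips, passing through a strip of the $l$th family at right angles costs $\lambda a_l+o(1)$ as $w\to0$. We keep $\tau$ fixed and let first $w\to0$, then $\lambda\to0$.

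We claim that $d_g\to\tilde d$ uniformly on $\Omega\times\Omega$. Paths made of two segments, in fixed directions transversal to all strips, show that $d_g(x,y)\le C_\tau(|x-y|+\lambda)$. So it suffices to prove pointwise convergence.

For the upper bound, take a polygon with sides transversal to the strips. Shift it by less than $\lambda$ so that it avoids the crossings of their center lines and has no vertex on these lines. Then modify it on the scale $w$ so that it crosses every strip at right angles. Its $g$-length tends to a Riemann sum for its $\tilde f$-length. For the lower bound, the $g$-length of any curve $\gamma$ is at least
$$
\tfrac12\,\mbox{length}(\gamma)+\sum_l\int a_l(\gamma)\,|d\,\sigma(n_l\cdot\gamma)| ,
$$
and weighted variations are lower semicontinuous under uniform convergence. This proves the claim. It also shows that every limit of shortest $g$-paths is $\tilde f$-shortest, and so has cost $d+O(\tau)$. Hence $\delta(g)$ is eventually below $\eta/2$, if $\tau$ is small.

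Finally, fix $p$ and write $e=e(\vartheta)$. Outside $F$, (\ref{grad}) gives
$$
\tfrac12\big(1-\cos(\beta-\vartheta)\big)=\tfrac12+e\cdot\nabla_xd_g .
$$
Integrate the last term over $\Omega\setminus F$ by the divergence theorem. The area term and the term on $\pd\Omega$ together tend to $\int_\Omega e\cdot\nabla_x\tilde d$. By (\ref{div}) this equals $-\int_\Omega f(x,\vartheta)\,dx+O(\tau)$.

At opposite points of the two edges of a strip, away from crossings, the values of $d_g(\cdot,p)$ differ by at most $\lambda a_l+o(1)$. So these edges contribute at most $\int\lambda a_l|n_l\cdot e|\,ds+o(1)$, the integral being taken along the center line. As $\lambda\to0$, the sum of these bounds tends to $\int_\Omega(\tilde f(x,\vartheta)-\frac12)\,dx$.

All limits are uniform in $p$, because $e$ is bounded and satisfies (\ref{polar}). Adding up, we find
$$
\int_{\Omega\setminus F}\big(1-\cos(\beta-\vartheta)\big)\,dx\le C\tau+o(1).
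$$
The area of $F\cap\Omega$ tends to zero and angles are bounded, so $\eps(g)^2\le C\tau+o(1)$. Choosing $\tau$, then $\lambda$, then $w$ small enough completes the proof. \done

\end{document}
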